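# The Level Density of a Bosonic Embedded Ensemble in the Dense Limit Almost Surely Determines the Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asaga, Benet, Rupp and Weidenmüller found that the $k$-body embedded Gaussian ensembles for $m$ Bosons in $l$ levels are not ergodic when $m\to\infty$ at fixed $k$ and $l$: the centroid and the width of the spectrum keep fluctuating. We show that this failure of ergodicity is complete. For all $k,l\ge2$, with orthogonal or unitary symmetry, the limiting level density of almost every realization determines the interaction within its symmetry class, up to a change of single-particle basis and time reversal. For large $m$, the distance between the scaled spectrum of such a realization and that of any other member of the class is at least a constant times the distance between the interactions, taken modulo these symmetries. The constant depends on the realization but not on $m$. We also find the exact number of parameters that a smooth family of densities needs in order to contain the limiting density. Explicit isospectral families of two-body interactions show that "almost every" cannot in general be replaced by "every".

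## 1. Introduction

The embedded ensembles of Mon and French [1] describe $m$ particles in $l$ degenerate levels that interact through a random $k$-body force. Their use for a single physical system rests on ergodicity, the agreement of spectral averages with ensemble averages. For Bosons, Asaga, Benet, Rupp and Weidenmüller [2] showed that this property fails in the dense limit, $m\to\infty$ with $k$ and $l$ fixed. Their proof concerns the first two spectral moments. It is customary to remove the fluctuations of these, and sometimes of a few higher moments, before unfolding [3,4]. The numerical work of Ref. [2] indicates that individual densities also differ in shape. One may therefore ask how many independent features of a realization survive the spectral average.

Later work explained the spectra for $l=2$ by classical integrability [5,6] and studied the ensemble-averaged density in other regimes [7,8]. Our question is an inverse problem, and the closest results come from other areas. Cotler, Penington and Ranard [9] proved that almost every local Hamiltonian of a given class is determined by its exact spectrum, conditionally on the existence of one suitable example. Grünbaum [10] found inequivalent cubic forms in Gaussian variables with the same distribution. Positive identification results for polynomials use the joint law of many polynomials [11], or of one polynomial at correlated arguments [12]. We know of no corresponding result for the embedded ensembles.

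In this paper we prove the following for fixed $k,l\ge2$ and both symmetry classes. (i) Almost surely, the limiting density determines the interaction within its class, up to the obvious symmetries. Spectral averaging thus loses no invariant information, and the non-ergodicity found in Ref. [2] is as strong as it could be. (ii) For such interactions the reconstruction is Lipschitz stable, uniformly for large $m$. (iii) Exact unfolding by a smooth family of densities requires as many parameters as the interaction has modulo symmetries. We also show (iv) that exceptional interactions exist for $k=2$, with $l\ge5$ in the unitary class and $l\ge8$ in the orthogonal class.

We study the generating function of the moments. Its derivatives with respect to the matrix elements span a space of functions, one for each operator of rank at most $k$. The exponents of their differential equations single out the one-body operators. Further differentiation recovers all products of these operators, and with them the classical phase space. The passage from generic uniqueness to derivatives is taken from the proofs of generic Torelli theorems [13]. The filtration by exponents is an elementary version of that of Kashiwara and Malgrange, used for polynomial phases in Ref. [14].

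Section 2 gives the definitions and the precise statements. Section 3 introduces the generating functions, and Section 4 shows how they reveal the rank of an operator. The interaction is reconstructed in Section 5. Section 6 treats finite $m$ and unfolding, Section 7 gives the exceptional interactions, and Section 8 concludes. A lemma on critical points is proved in the Appendix.

## 2. Definitions and Elementary Facts

### 2.1 The Dense Limit

We fix $k,l\ge2$ and put $n=l-1$. As in Ref. [2], the interaction is
$$V=\sum_{\alpha,\gamma}v_{\alpha\gamma}\,\mathcal B_\alpha^\dagger\mathcal B_\gamma ,$$
where $\mathcal B^\dagger_\alpha$ creates the normalized $k$-Boson state $\alpha$. The matrix $v$ has order $N_k=\binom{l+k-1}{k}$. It belongs to the space $\mathcal V$ of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices, of real dimension $K_1=N_k(N_k+1)/2$ or $K_2=N_k^2$. Of the Gaussian distribution on $\mathcal V$ we use only that it has a density. We write $\|v\|$ for the Hilbert–Schmidt norm.

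On the $m$-Boson space, of dimension $N$, we put $H_m(v)=\binom mk^{-1}V$. This is the compression of $v\otimes1$ to the symmetric tensors, so its operator norm is at most $\|v\|$. Its eigenvalues are $E_1(v)\le\dots\le E_N(v)$.

The spectrum is invariant under a compact group $G$ of isometries of $\mathcal V$. For $\beta=1$, $G$ consists of the orthogonal changes of single-particle basis. For $\beta=2$, it is generated by the unitary changes of basis and by time reversal $v\mapsto v^T$. We define
$$\operatorname{dist}(v,w)=\min_{\gamma\in G}\|v-\gamma w\|,\qquad \varepsilon_m(v,w)=\Big[\frac1N\sum_{i=1}^N\big(E_i(v)-E_i(w)\big)^2\Big]^{1/2}.$$

We regard $\mathbb{CP}^n$ as the set of Hermitian projectors $P$ of rank one in $\mathbb C^l$, with invariant probability measure $\mu$. The classical energy is $f_v(P)=\operatorname{tr}(vP^{\otimes k})$. Let $\rho_v$ be its distribution under $\mu$. Then
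$$M_{p,m}(v):=\frac1N\operatorname{tr}H_m(v)^p\ \longrightarrow\ M_p(v):=\int f_v^p\,d\mu\qquad(m\to\infty),\tag{1}$$
coefficient by coefficient as polynomials in $v$.

This is the usual classical limit [15]. To check it, let $(m)_r$ be the falling factorial. A normal-ordered form $F(b^\dagger,b)$ of bidegree $(r,r)$ has normalized trace $(m)_r\int F\,d\mu$, by the coherent-state resolution of the identity. Now $H_m(v)$ is the normal-ordered form $f_v/(m)_k$. By Wick's theorem, the terms with contractions contribute $O(1/m)$ to Eq. (1). Hence $\rho_v$ is the limiting level density of the realization $v$.

### 2.2 Statement of the Results

We call $v$ *generic* if its $K_\beta$ real coordinates are algebraically independent over the field $\overline{\mathbb Q}$ of algebraic numbers. This holds with probability one.

**Theorem 1.** *Let $k,l\ge2$ and $\beta\in\{1,2\}$, and let $v\in\mathcal V$ be generic.*

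*(a) Every $w\in\mathcal V$ with $\rho_w=\rho_v$ lies in the orbit $Gv$.*

*(b) There are $c>0$ and $m_0$, depending on $v$, such that for all $m\ge m_0$ and all $w\in\mathcal V$,*
$$c\,\operatorname{dist}(v,w)\le\varepsilon_m(v,w)\le\operatorname{dist}(v,w).\tag{2}$$

Consider probability measures indexed by an open subset of $\mathbb R^r$. We call such a family *smooth* if each moment is a locally Lipschitz function of the index. Put
$$D_1=K_1-l(l-1)/2,\qquad D_2=K_2-(l^2-1).$$

**Theorem 2.** *Let $k,l\ge2$. A smooth family with fewer than $D_\beta$ parameters contains $\rho_v$ with probability zero. There is a smooth family with $D_\beta$ parameters that contains every $\rho_v$.*

**Theorem 3.** *Let $k=2$, and let $\beta=2$, $l\ge5$ or $\beta=1$, $l\ge8$. There is a continuous one-parameter family of interactions, no two in the same $G$-orbit, whose spectra coincide for every $m$.*

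## 3. Generating Functions

### 3.1 Complex Critical Points

The complexification of $\mathbb{CP}^n$ is the smooth affine variety
$$X=\{P=xy^T:\ x,y\in\mathbb C^l,\ x\cdot y=1\}$$
of dimension $2n$. Let $R$ be its ring of polynomial functions. Let $R_j$ consist of those of degree at most $j$ in $P$, with $R_j=0$ for $j<0$. Since $\operatorname{tr}P=1$, we may identify $R_j$ with the forms of bidegree $(j,j)$ in $(x,y)$, that is, with the $j$-body operators.

For $\beta=2$ we put $R^\beta=R$, $\mathfrak g=\mathfrak{sl}_l(\mathbb C)$ and $S(P)=P$. For $\beta=1$ we let $R^\beta$ be the subring invariant under $P\mapsto P^T$, and we put $\mathfrak g=\mathfrak{so}_l(\mathbb C)$ and $S(P)=(P+P^T)/2$. In both cases $R_j^\beta=R_j\cap R^\beta$. The map $v\mapsto f_v$ identifies $\mathcal V$ with the elements of $R_k^\beta$ that are real on $\mathbb{CP}^n$. We use this identification from now on.

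The Lie algebra $\mathfrak{sl}_l(\mathbb C)$ acts on $R$ by vector fields $\xi$. These preserve each $R_j$ and span every tangent space of $X$. Let $\xi_a$ be an orthonormal basis of $\mathfrak{su}(l)$. The quotient $R_j/R_{j-1}$ is irreducible with highest weight $(j,0,\dots,0,-j)$; it corresponds to the eigenspace $s=j$ of the second moment in Ref. [2]. With a suitable normalization, the Casimir operator $\Delta=\sum_a\xi_a^2$ therefore obeys
$$\Delta u\equiv-j(j+n)\,u \pmod{R_{j-1}},\qquad u\in R_j.\tag{3}$$

The spaces $R_j^\beta$, the Lie algebra action and integration against $\mu$ are all defined over $\overline{\mathbb Q}$. Automorphisms and derivations of the field $\mathbb C$ over $\overline{\mathbb Q}$ act on polynomials and power series through their coefficients, and they commute with integration.

Until the end of Section 4, $f\in\mathcal V$ is generic and $J\subset R$ is the ideal generated by the $\xi_af$.

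**Lemma 1.** *(a) The set $Z$ of critical points of $f$ in $X$ is finite, and $J$ consists of all polynomials that vanish on $Z$.*

*(b) Every $u\in J\cap R_j$ can be written as $\sum_a w_a\,\xi_af$ with $w_a\in R_{j-k}$.*

*(c) For each $P\in Z$ there is an automorphism $\sigma$ of $\mathbb C$ over $\overline{\mathbb Q}$ such that $\sigma f$ is real and attains its maximum on $\mathbb{CP}^n$ exactly at $\sigma P$ and, if $\beta=1$, at its transpose.*

The proof is in the Appendix. For $\beta=1$, transposition sends $\xi f$ to $-\xi^Tf$. In both classes, part (b) therefore gives
$$J\cap R_j=0\quad(j<k),\qquad J\cap R^\beta_k=\mathfrak gf.\tag{4}$$

### 3.2 A Basis

For $u\in R$ we define the power series
$$I^f[u]=\int u\,e^{tf}\,d\mu\in\mathbb C[[t]],$$
and we omit the index $f$ where possible. Knowing $\rho_v$ is the same as knowing $I[1]$. The invariance of $\mu$ yields
$$I[\xi u]+t\,I[u\,\xi f]=0.\tag{5}$$
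In particular $I[\xi f]=0$. For $\beta=1$, the series $I[u]$ does not change when $u$ is averaged with its transpose.

We choose $u_1=1,u_2,\dots,u_d\in R^\beta$, of degrees $d_i$, such that for every $j$ the $u_i$ with $d_i\le j$ form a basis of $R_j^\beta/(J\cap R_j^\beta)$. There are finitely many by Lemma 1(a).

**Lemma 2.** *(a) For $u\in R_j$, the series $I[u]$ is a linear combination of the $t^{-s}I[u_i]$ with $s\ge0$ and $d_i+ks\le j$.*

*(b) The series $t^sI[u_i]$, with $s\in\mathbb Z$ and $1\le i\le d$, are linearly independent over $\mathbb C$.*

*Proof.* For (a) we may take $u\in R_j^\beta$. Lemma 1(b) gives $u=\sum_{d_i\le j}c_iu_i+\sum_aw_a\xi_af$ with $w_a\in R_{j-k}$. By Eq. (5),
$$I[u]=\sum_ic_iI[u_i]-t^{-1}I\Big[\sum_a\xi_aw_a\Big].$$
The last argument lies in $R_{j-k}$, and induction on $j$ applies.

For (b), suppose that a finite sum $\sum_{s\le s_0}t^sI[w_s]$ vanishes, where the $w_s$ lie in the span of the $u_i$ and $w_{s_0}\ne0$. Take $P\in Z$ and apply the automorphism $\sigma$ of Lemma 1(c). This gives $\sum_st^sI^{\sigma f}[\sigma w_s]=0$. We divide by $t^{s_0}I^{\sigma f}[1]$ and let $t\to+\infty$. The normalized weight $e^{t\sigma f}$ concentrates at the maximum, so $(\sigma w_{s_0})(\sigma P)=0$. Thus $w_{s_0}$ vanishes on $Z$ and lies in $J$. This contradicts the choice of the $u_i$. ∎

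Combining Lemma 2(b) with Eq. (4), we find
$$\{h\in R_k^\beta:\ I[h]=0\}=\mathfrak gf.\tag{6}$$

The map $\xi\mapsto\xi f$ is injective on $\mathfrak g$. Since $f$ is generic, it suffices to check this for one example, and we take $\sum_iiP_{ii}+\sum_{i\ne j}P_{ij}^k$. The first sum lies in $R_{k-1}$, and the second lies in its invariant complement in $R_k$. An element $\xi$ annihilating the example therefore annihilates both sums. The first forces $\xi$ to be diagonal. The second then forces it to be scalar, hence zero.

The derivative of $M_p$ at $f$ in the direction $h$ is $p\int f^{p-1}h\,d\mu$. By Eq. (6), the common kernel of these derivatives is the tangent space of the orbit of $f$, which has codimension $D_\beta$. We select $D_\beta$ moments with independent derivatives at $f$ and denote their vector by $\Psi$.

## 4. Exponents and the Rank of an Operator

We now show that the series $I[h]$ reveals the degree of $h$, without knowledge of $f$.

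Let $\theta=t\,d/dt$. For $a\in\mathbb Z$, let $\mathcal F_a$ be the union of all finitely generated $\mathbb C[t]$-modules $L$ of formal Laurent series with the following two properties: $\theta L\subset L$, and all eigenvalues of $\theta$ on $L/tL$ are real and at least $-(a+n)/k$.

The sum of two such modules is a quotient of their direct sum and has the same properties. Hence $\mathcal F_a$ is a vector space. It increases with $a$, and $\theta t=t(\theta+1)$ gives $t\mathcal F_a=\mathcal F_{a-k}$. The definition makes no reference to $f$.

**Lemma 3.** *For every $j$ we have $I[R_j]\subset\mathcal F_j$. Conversely, if $h\in R_k^\beta$, $a\ge0$ and $I[h]\in\mathcal F_a$, then $h\in R_a^\beta+\mathfrak gf$.*

*Proof.* Let $L_a$ be the span of the $t^sI[u_i]$ with $s\in\mathbb Z$ and $d_i-ks\le a$. This is a finitely generated $\mathbb C[t]$-module with $tL_a=L_{a-k}$. Lemma 2(a) gives $t^sI[R_j]\subset L_{j-ks}$. Since $\theta I[u]=tI[fu]$, each $L_a$ is stable under $\theta$.

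Let $u\in R_j$ with $j\ge1$. We apply Eq. (5) to the functions $\xi_bu$ and sum over the basis:
$$I[\Delta u]+tI\Big[\sum_b\xi_bu\,\xi_bf\Big]=0.$$
By Eq. (3),
$$2\sum_b\xi_bu\,\xi_bf=\Delta(uf)-u\Delta f-f\Delta u\equiv-2jk\,uf\pmod{R_{j+k-1}}.$$
Using Eq. (3) also for $\Delta u$ and dividing by $-jk$, we obtain
$$\Big(\theta+\frac{j+n}k\Big)I[u]\in L_{j-1}.\tag{7}$$
For the constant function, Eq. (7) with $u=f$ gives
$$\Big(\theta+\frac nk\Big)\theta I[1]=t\Big(\theta+\frac{k+n}k\Big)I[f]\in L_{-1}.$$
After multiplication by powers of $t$, these relations show that $(\theta+a/k)(\theta+(a+n)/k)$ annihilates $L_a/L_{a-1}$. All eigenvalues on $L_a/L_{a-k}$ are therefore real and at least $-(a+n)/k$. Thus $L_a\subset\mathcal F_a$, which proves the first claim.

For the converse, write $h=\sum_ic_iu_i+\xi f$ with $\xi\in\mathfrak g$, using Eq. (4). Suppose that the largest degree $j=d_i$ with $c_i\neq0$ exceeds $a$. By Lemma 2(b) and Eq. (7), $I[h]$ gives a nonzero eigenvector of $\theta$ in $L_j/L_{j-1}$, with eigenvalue $-(j+n)/k$.

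Let $L$ be a module containing $I[h]$ as in the definition of $\mathcal F_a$, and let $\chi$ be the characteristic polynomial of $\theta$ on $L/tL$. The operator
$$\chi_r(\theta)=\chi(\theta-r+1)\cdots\chi(\theta-1)\chi(\theta)$$
maps $L$ into $t^rL$. For large $r$, the Artin–Rees lemma gives
$$\chi_r(\theta)I[h]\in L_j\cap t^r(L+L_j)\subset tL_j\subset L_{j-1}.$$
Hence $\chi_r(-(j+n)/k)=0$. But all roots of $\chi_r$ are at least $-(a+n)/k$, a contradiction. ∎

## 5. Reconstruction of the Interaction

We prove Theorem 1(a). Let $f\in\mathcal V$ be generic, and let $g\in\mathcal V$ satisfy
$$I^f[1]=I^g[1].\tag{8}$$

### 5.1 Reduction to a Generic Pair

Let $G^0$ be the identity component of $G$. We claim that no nonzero $G^0$-invariant polynomial $q$ with algebraic coefficients vanishes at $g$.

The derivative of $q$ at the generic point $f$ annihilates $\mathfrak gf$, so it is a combination of the derivatives of the components of $\Psi$. By the Jacobian criterion, there is a polynomial identity $\sum_ia_i(\Psi)q^i=0$ over $\overline{\mathbb Q}$. Dividing by a power of $q$, we may assume $a_0\ne0$. If $q(g)=0$, then $a_0(\Psi(f))=a_0(\Psi(g))=0$. This is impossible, because the components of $\Psi$ are algebraically independent polynomials and $f$ is generic.

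Suppose that a nonzero polynomial with real algebraic coefficients vanished on the whole orbit $G^0g$. The average of its square over $G^0$ would be a polynomial $q$ of the kind just excluded. The average does have algebraic coefficients, since averaging is the projection onto the kernel of the Casimir operator along its image.

Each of these countably many polynomials thus defines a nonzero analytic function on the connected group $G^0$. It follows that $\gamma g$ is generic for almost every $\gamma\in G^0$. We replace $g$ by such a point. Sections 3 and 4 then apply to both $f$ and $g$.

### 5.2 One-Body Operators

For a derivation $\delta$ of $\mathbb C$ over $\overline{\mathbb Q}$ we have
$$\delta I^f[u]=I^f[\delta u]+tI^f[u\,\delta f],\tag{9}$$
and likewise for $g$. Eq. (8) therefore implies
$$I^f[\delta f]=I^g[\delta g].\tag{10}$$
A derivation can be prescribed freely on an algebraically independent set. As $\delta$ varies, both $\delta f$ and $\delta g$ thus run through all of $R_k^\beta$. Consequently $I^f[R_k^\beta]=I^g[R_k^\beta]$. We intersect this space with $\mathcal F_1$ and find from Lemma 3 that $I^f[R_1^\beta]=I^g[R_1^\beta]$.

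Since $k\ge2$, Eqs. (4) and (6) show that $I^f$ and $I^g$ are injective on $R_1^\beta$. There is hence a unique linear automorphism $A$ of $R_1^\beta$ with
$$I^f[u]=I^g[Au],\qquad u\in R_1^\beta.\tag{11}$$
By uniqueness, $A1=1$ and $A$ maps real functions to real functions.

### 5.3 Products of One-Body Operators

Let $e_1,\dots,e_r$ be a basis of $R_1^\beta$ consisting of real functions with algebraic coefficients. We claim that for every monomial $q$,
$$I^f[q(e_1,\dots,e_r)]=I^g[q(Ae_1,\dots,Ae_r)].\tag{12}$$

Fix $i$ and choose $\delta$ with $\delta f=e_i$. Eqs. (10), (11) and (6) give $\delta g=Ae_i+\xi g$ for some $\xi\in\mathfrak g$. By Eqs. (9) and (5), every $w\in R$ then satisfies
$$\delta I^g[w]=I^g[(\delta-\xi)w]+tI^g[w\,Ae_i].\tag{13}$$
We apply $\delta$ to Eq. (11) with $u=e_j$ and obtain
$$t\big(I^f[e_ie_j]-I^g[Ae_i\,Ae_j]\big)=I^g[B],\qquad B=(\delta-\xi)(Ae_j)\in R_1^\beta.$$
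The left side lies in $t\mathcal F_2=\mathcal F_{2-k}\subset\mathcal F_0$. By Lemma 3 and Eq. (4), $B$ is a constant. Setting $t=0$ shows that $B=0$.

The derivation $\delta-\xi$ thus annihilates every $Ae_j$, and hence every monomial in them. If Eq. (12) holds for $q$, we apply $\delta$ to it and use Eq. (13). The result is Eq. (12) for $q$ times the $i$-th variable. Since $i$ was arbitrary, the claim follows by induction on the degree.

### 5.4 The Single-Particle Basis

The real elements of $R_1^\beta$ are the linear functionals of the matrix $S(P)$, which is Hermitian for $\beta=2$ and real symmetric for $\beta=1$. Hence $A$ is dual to an invertible linear map $T$ of that space of matrices. Since $A1=1$, the map $T$ preserves the trace.

Measures of compact support are determined by their moments. Eq. (12) therefore gives the following identity of image measures, for all real $t$:
$$S_*(e^{tf}\mu)=T_*S_*(e^{tg}\mu).\tag{14}$$
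At $t=0$ we see that $T$ preserves $S_*\mu$. It thus preserves the convex cone generated by the support, which is the cone of positive semidefinite matrices.

Every linear automorphism of this cone has the form $S\mapsto USU^\dagger$ or $S\mapsto US^TU^\dagger$, with $U$ invertible, and with $U$ real in the real case [16]. Preservation of the trace makes $U$ unitary or orthogonal. So $T$ comes from an element of $G$.

On $\mathbb{CP}^n$, both $f$ and $g$ are continuous functions of $S$. For $\beta=1$ this holds because $\operatorname{Re}P$ determines the pair $\{P,P^T\}$. Comparing the densities in Eq. (14) at $t=1$, we get $g=f\circ T$. This proves Theorem 1(a). ∎

## 6. Finite Particle Number and Unfolding

### 6.1 The Distance between Spectra

We prove Theorem 1(b). The upper bound in Eq. (2) follows from Weyl's inequality, the norm bound on $H_m$, and the invariance of the spectrum under $G$.

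By Hilbert's basis theorem, finitely many of the polynomials $M_p(v)-M_p(w)$ generate the ideal generated by all of them. We choose $p_0$ so large that $\Phi=(M_1,\dots,M_{p_0})$ determines all moments and includes $\Psi$. We put $\Phi_m=(M_{1,m},\dots,M_{p_0,m})$.

Suppose that the lower bound fails. Then there are $m_j\to\infty$ and $w_j\in\mathcal V$ with
$$\varepsilon_{m_j}(v,w_j)<\operatorname{dist}(v,w_j)/j.\tag{15}$$
Moving $w_j$ within its orbit, we arrange that $\|w_j-v\|=\operatorname{dist}(v,w_j)$. Then $w_j-v$ is normal to $Gv$ at $v$.

The quadratic form $M_2$ is positive definite. By Eq. (1) and the triangle inequality, $\varepsilon_m(v,w)\ge c_1\|w\|-\|v\|$ for some $c_1>0$ and all large $m$. Eq. (15) thus forces the $w_j$ to be bounded. The eigenvalues are then bounded too, so
$$|\Phi_{m_j}(w_j)-\Phi_{m_j}(v)|\le C\,\varepsilon_{m_j}(v,w_j)\le C\|w_j-v\|/j.\tag{16}$$
Every limit point $w$ of the $w_j$ satisfies $\Phi(w)=\Phi(v)$ and lies in $Gv$ by part (a). Hence $\|w_j-v\|=\operatorname{dist}(v,w_j)\to0$.

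Along a subsequence, $(w_j-v)/\|w_j-v\|$ tends to a unit vector $h$ normal to the orbit. By Eq. (1), the derivatives of $\Phi_m$ converge locally uniformly to those of $\Phi$. Eq. (16) therefore gives $d\Phi(v)h=0$. But by Section 3.2 the kernel of $d\Phi(v)$ is the tangent space of the orbit. This contradiction completes the proof. ∎

### 6.2 The Number of Unfolding Parameters

We prove Theorem 2. For a smooth family with $r<D_\beta$ parameters, the vectors of the $D_\beta$ selected moments form a locally Lipschitz image of a subset of $\mathbb R^r$. This is a null set in $\mathbb R^{D_\beta}$. The polynomial map $\Psi$ is a submersion outside a null set, so preimages of null sets are null. This gives the first claim.

For the second, let $W$ be the normal space to the orbit at a generic point $v$. It has dimension $D_\beta$, and it contains $v$ because the orbit lies on a sphere. The point of any orbit that is closest to $v$ lies in $v+W=W$. Hence the family $(\rho_w)_{w\in W}$, whose moments are polynomials in $w$, contains all the densities. ∎

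For the case $\beta=1$, $k=l=2$ simulated in Ref. [2], we have $D_1=5$. Three parameters therefore remain after recentering and rescaling. For two-body forces in four and five levels, $D_1$ equals $49$ and $110$.

## 7. Isospectral Interactions

To prove Theorem 3 we use isospectral pencils of matrices, a device known from Riemannian geometry [17]. For $0\le\alpha\le1/\sqrt2$ and $\eta=\sqrt{1-2\alpha^2}$, let
$$C_1=\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&\alpha&i\eta\\ \alpha&0&\alpha\\-i\eta&\alpha&0\end{pmatrix}.$$
For real $r$ and $s$, the matrix $rC_1+sC_2$ has trace and determinant zero, and its square has trace $2(r^2+s^2)$. Its eigenvalues are thus $0$ and $\pm\sqrt{r^2+s^2}$ for every $\alpha$.

Consider the two-body interaction
$$V_\alpha=\sum_{i,j=1}^3\big[(C_1)_{ij}\,b_4^\dagger b_4+(C_2)_{ij}\,b_5^\dagger b_5\big]\,b_i^\dagger b_j.\tag{17}$$
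The occupation numbers of the levels $4,\dots,l$ are conserved. If levels 4 and 5 hold $r$ and $s$ Bosons, $V_\alpha$ acts on the first three levels as the one-body operator $rC_1+sC_2$. For every $m$, the spectrum is therefore independent of $\alpha$.

Let $v_\alpha$ be the restriction of $V_\alpha$ to two Bosons. The eigenvalues of the $l\times l$ matrix with elements $\operatorname{tr}(v_\alpha^2\,b_j^\dagger b_i)$ are $G$-invariant. Its nonzero blocks are $C_1^2+C_2^2$ and $\operatorname{diag}(2,2)$. Since
$$\operatorname{tr}(C_1^2+C_2^2)^2=8-4\alpha^2,$$
different values of $\alpha$ give different orbits.

For $\beta=1$ we regard $C_1$ and $C_2$ as real symmetric operators on $\mathbb R^6$ and use two further levels in the role of 4 and 5. This doubles all multiplicities in the pencil and all traces above, and the same argument applies. ∎

## 8. Conclusions

For fixed $k,l\ge2$, the limiting level density almost surely fixes every $G$-invariant property of a realization, including its exact spectrum at each particle number. No such property remains random once the smooth density is known. This is the strongest possible form of the non-ergodicity found in Ref. [2]. It also shows that a correction of ensemble unfolding by fewer than $D_\beta$ smooth parameters cannot be exact.

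The example of Section 7 limits further improvement. Theorem 1(a) does not hold for every interaction. Generic points close to that example show that the constant $c$ in Eq. (2) cannot in general be chosen independently of $v$.

Our argument gives no numerical values for $c$, $m_0$ or the number $p_0$ of moments needed. It also does not identify the law of the level spacings.

## Appendix: Proof of Lemma 1

**Parts (a) and (c).** For $\beta=2$ we treat $X$ as a single stratum. For $\beta=1$ we divide it into the strata $P=P^T$ and $P\ne P^T$. All strata are smooth and irreducible.

The map $S$ is an immersion on each stratum. The only case to check is $\beta=1$ and $P\ne P^T$. There $S$ is the product of two non-proportional linear forms $x$ and $y$, and $x'y+xy'=0$ forces $(x',y')$ to be a multiple of $(x,-y)$, which does not move $P$.

At a symmetric point, the derivative of a transposition-invariant function vanishes automatically in the normal directions. At any point $P$ of a stratum $X'$, the condition $dh(P)=0$ therefore imposes exactly $\dim X'$ linear conditions on $h\in R_k^\beta$. Thus
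$$\mathcal Z'=\{(h,P)\in R_k^\beta\times X':\ dh(P)=0\}$$
is a vector bundle over $X'$. It is irreducible, is defined over $\overline{\mathbb Q}$, and has dimension $K_\beta$.

Each $\mathcal Z'$ contains a pair $(h_0,P_0)$ in which $h_0$ is real and $P_0$ is a nondegenerate global maximum on $\mathbb{CP}^n$, unique up to transposition if $\beta=1$ and unique otherwise. For $\beta=2$ and for the symmetric stratum, take $h_0=P_{11}$. For the remaining stratum, take
$$h_0=-\operatorname{tr}\big(S(P)-S(P_0)\big)^2$$
with $P_0\in\mathbb{CP}^n$ not real.

The pairs with degenerate Hessian thus form a subvariety of dimension less than $K_\beta$, and its projection misses the generic point $f$. All critical points of $f$ are therefore nondegenerate, which proves (a).

The stated properties of $(h_0,P_0)$ persist under small perturbations of $h_0$ in $\mathcal V$. In particular, a unique maximum remains symmetric when $\beta=1$. So we may take $h_0$ generic. If $P\in Z\cap X'$, both $(f,P)$ and $(h_0,P_0)$ are then generic points of $\mathcal Z'$ over $\overline{\mathbb Q}$. The isomorphism between the fields they generate extends to an automorphism $\sigma$ of $\mathbb C$. This proves (c).

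**Part (b).** We use a Koszul complex, as is done for critical points of tensors in Ref. [18]. On $Y=\mathbb P^n\times\mathbb P^n$, with coordinates $(x,y)$, write $\mathcal O(a)=\mathcal O(a,a)$. Consider the maps
$$\mathcal O\xrightarrow{\ \iota\ }\mathcal E=\mathcal O(1,0)^l\oplus\mathcal O(0,1)^l\xrightarrow{\ \pi\ }\mathcal O(1),$$
$$\iota(1)=(x,-y),\qquad\pi(x',y')=x'\cdot y+x\cdot y'.$$
Let $\mathcal K=\ker\pi$ and $\mathcal T=\mathcal K/\operatorname{im}\iota$. The bundle $\mathcal T$ has rank $2n$. Its fibre is the tangent space, at $xy^T$, to the set of rank-one matrices of trace $x\cdot y$. Regarding $f$ as a form of bidegree $(k,k)$, we obtain a map $df:\mathcal T\to\mathcal O(k)$. On $X=\{x\cdot y\ne0\}$ its zero scheme is the reduced set $Z$.

*There are no zeros with $x\cdot y=0$.* We stratify the cone of traceless rank-one matrices in the same way as $X$. On each stratum $\mathcal N$, the map $S$ is a nowhere vanishing immersion. The derivatives of forms of degree $k$ in $S$ therefore span each cotangent space. Vanishing of the derivative along $\mathcal N$ at a given point imposes $\dim\mathcal N$ conditions. These depend only on the line through the point, and the lines form a family of dimension $\dim\mathcal N-1$. A generic $f$ thus has no such zero.

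*Reduction to a vanishing statement.* Since $Z$ has codimension $2n$, the Koszul complex
$$0\to\Lambda^{2n}\mathcal T(-2nk)\to\cdots\to\Lambda^2\mathcal T(-2k)\to\mathcal T(-k)\to\mathcal I_Z\to0$$
is exact. Here and below, twists are taken after exterior powers. It follows that
$$H^0(\mathcal T(j-k))\longrightarrow H^0(\mathcal I_Z(j))=J\cap R_j\tag{18}$$
is onto, provided that
$$H^{p-1}(\Lambda^p\mathcal T(a))=0\qquad(2\le p\le2n,\ a\in\mathbb Z).\tag{19}$$

*Proof of Eq. (19).* First let $p\le n$, and twist the exact sequence
$$0\to\Lambda^p\mathcal K\to\Lambda^p\mathcal E\to\Lambda^{p-1}\mathcal E(1)\to\cdots\to\mathcal O(p)\to0$$
by $\mathcal O(a)$. Every term after $\Lambda^p\mathcal K(a)$ is a sum of bundles $\mathcal O(b,c)$ with $|b-c|\le n$. By the Künneth formula, these have no cohomology in degrees $0<q<2n$. In that range, $H^q(\Lambda^p\mathcal K(a))$ is therefore computed by the complex of global sections. This complex is a truncated bigraded piece of the Koszul complex of the $2l$ variables $(y,x)$. Hence
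$$H^q(\Lambda^p\mathcal K(a))=0\qquad(0<q<2n,\ q\ne p).$$

Now assume also that $q>0$ and that $p+q$ is odd and less than $2n$. The sequences
$$0\to\Lambda^{p-1}\mathcal T\to\Lambda^p\mathcal K\to\Lambda^p\mathcal T\to0$$
then give injections
$$H^q(\Lambda^p\mathcal T(a))\hookrightarrow H^{q+1}(\Lambda^{p-1}\mathcal T(a))\hookrightarrow\cdots\hookrightarrow H^{p+q}(\mathcal O(a))=0.\tag{20}$$
With $q=p-1$, this is Eq. (19) for $p\le n$.

For $p>n$, we use the symplectic form $x'\cdot y''-x''\cdot y'$ on $\mathcal E$, with values in $\mathcal O(1)$. The bundle $\mathcal K$ is the orthogonal of $\operatorname{im}\iota$, so the form descends to a nondegenerate form on $\mathcal T$. Hence $\Lambda^p\mathcal T\cong\Lambda^{2n-p}\mathcal T(p-n)$. Eq. (20) applies to the pair $(2n-p,\,p-1)$, whose sum is $2n-1$. This proves Eq. (19).

*Sections of $\mathcal T(a)$.* These lift to $\mathcal K(a)$, because $H^1(\mathcal O(a))=0$. A section of $\mathcal K(a)$ is a polynomial vector field that annihilates $x\cdot y$ and raises the bidegree by $(a,a)$. The relations among the variables $(y,x)$ are generated by the Koszul relations. Such a field is therefore a polynomial combination of
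$$E_{ij}=x_i\partial_{x_j}-y_j\partial_{y_i},\qquad y_i\partial_{x_j}-y_j\partial_{x_i},\qquad x_i\partial_{y_j}-x_j\partial_{y_i}.$$
The coefficients of the second and third kinds have bidegrees $(a+1,a-1)$ and $(a-1,a+1)$. Their monomials are thus divisible by some $x_r$ and some $y_r$, respectively. We have
$$x_r(y_i\partial_{x_j}-y_j\partial_{x_i})=y_iE_{rj}-y_jE_{ri},\qquad y_r(x_i\partial_{y_j}-x_j\partial_{y_i})=x_jE_{ir}-x_iE_{jr}.$$
Every section is hence a combination of the $E_{ij}$ with coefficients in $R_a$. On $R$, the $E_{ij}$ span the action of $\mathfrak{sl}_l(\mathbb C)$. Together with the surjectivity of the map (18), this proves (b). ∎
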